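# Convex Q-Learning in a Stochastic Environment: A Sharp Trade-off Between Samples and Cost-Independent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Q-learning replaces the Bellman inequalities by $d_+$ non-negative averages over $N$ observed transitions. This paper shows how $N$ and $d_+$ must grow with the number $d$ of basis functions, when the weights may depend on the model and the trajectory but not on the cost function. Let $\gamma\ge 1/2$ be the discount factor and $h=\lfloor 1/(1-\gamma)\rfloor$.

(i) For large $d/h$ there is a model with two inputs, whose Q-function lies in the function class, for which uniform accuracy $1/d$ requires $\max\{\log 2N,h\}\log 2d_+=\Omega(dh)$. The projected Bellman equation solves this model with polynomially many samples.

(ii) On a variant of the model, constant uniform accuracy requires $\log 2N\,\log 2d_+=\Omega(d)$, even if each constraint is given a cost-independent tolerance.

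(iii) Random Gaussian kernels attain the first trade-off, up to constants in the exponents and polynomial factors. The least possible $\max\{N,d_+\}$ for that model is $\exp(\Theta(\sqrt{dh}))$.

(iv) The kernel design applies to every finite ergodic model with a realizable Q-function, exploratory training, and a sub-Gaussian, uniformly excited basis of known steady-state law. Its size is $\exp(O(\sqrt d))$ for fixed $\gamma$, up to polynomial factors. For deterministic systems the same assumptions give polynomial size.

## 1 Introduction

Q-learning with function approximation is a root-finding method, and it can diverge. The linear programming (LP) approach of Manne [12] suggests replacing root finding by convex optimization. The resulting method, convex Q-learning (CvxQ), was first developed for deterministic systems [14, 10], where every observed transition supplies a valid Bellman inequality.

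In a stochastic environment a single transition does not supply one. Lu and Meyn [11] therefore average the temporal differences against non-negative eligibility vectors of dimension $d_+$. For a fixed choice of these vectors, they study the rate of convergence to the solution of a steady-state relaxation. This leaves open how large $d_+$ and the run length $N$ must be for the output to approximate the Q-function itself.

Two requirements conflict. A constraint that averages few transitions is noisy. A constraint that averages many is weak, so that a large number are needed. The main contributions quantify this conflict.

**i)** For the algorithm of [11] with any cost-independent design, Prop. 3.1 gives a worst-case lower bound of order $d/(1-\gamma)$ on $\max\{\log 2N,(1-\gamma)^{-1}\}\log 2d_+$, at inverse polynomial accuracy in the supremum norm. For fixed $\gamma\ge1/2$, polynomially many samples force $\exp(\Omega(d/\log d))$ constraints, and polynomially many constraints force that many samples.

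**ii)** Prop. 3.4 shows that cost-independent tolerances do not remove the obstruction. Its bound holds at constant accuracy, without the factor $1/(1-\gamma)$.

**iii)** Prop. 4.2 gives a design that matches the first bound on the example. It applies to general models with a realizable Q-function, under conditions on exploration and on the basis, given the steady-state law of the basis. Under the same conditions the exponential dependence on $d$ disappears for deterministic systems (Prop. 4.3).

**Comparison with existing literature.** Non-negative combinations of Bellman inequalities are analyzed in [8], and constraint sampling in [4]. Both use exact expectations. The explicit guarantees in [8], and those for the simulator-based planner in [16], use a set of states whose feature vectors cover all the others. For the basis of our example such a cover has $2^{d-1}$ elements. Prop. 4.2 avoids a cover by using stationarity of the training data and realizability. The recent paper [13] obtains bounded LPs for deterministic systems by choosing the objective from data. Our lower bounds allow the objective to depend on the trajectory.

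The lower bounds in [18, 19, 5] concern problems that are hard for every algorithm. The example here is statistically easy, and the obstruction comes from the form of the relaxation. We know of no earlier trade-off between samples and constraints of the kind in i).

Several ideas are borrowed. The weakness of averaged constraints rests on the classical fact that a polytope with few vertices approximates a ball poorly [1]. The upper bound picks one well-aligned vector from $\exp(O(\sqrt d))$ random ones, as in the communication protocol for the vector-in-subspace problem [15]. Its Gaussian tilting argument is related to the positive random features of [3].

**Organization.** Section 2 introduces the convex programs and the example. Lower bounds are in Section 3 and the kernel algorithm is in Section 4. They are combined in Section 5. Longer proofs are in the Appendix.

## 2 Convex Programs and Their Designs

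Consider a Markov decision process with finite state space $\mathsf X$, finite input space $\mathsf U$, cost $c\ge0$ on $\mathsf Z=\mathsf X\times\mathsf U$, and discount factor $\gamma$. The optimal Q-function is $Q^*$, an optimal policy is $\phi^*$, and $\underline Q(x)=\min_uQ(x,u)$.

Training uses a randomized stationary policy. The chain $Z(k)=(X(k),U(k))$ is assumed uni-chain and aperiodic, with transition matrix $P$, invariant pmf $\varpi$ and natural filtration $\mathcal F_k$. Its mixing constant is
$$T=\max_z\sum_{k\ge0}\|P^k(z,\cdot)-\varpi\|_1 .$$
We write $\varpi(f)$ or $\langle\varpi,f\rangle$ for a mean, and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Cost-independent designs

The function class is $Q^\theta=\theta_0+\vartheta^\top\psi$, where $\psi:\mathsf Z\to\mathbb R^n$, $\theta=(\theta_0,\vartheta)$ and $d=n+1$. In every model below, $Q^*=Q^{\theta^*}$ for some $\theta^*$. Write $\psi_{(k)}=\psi(Z(k))$, $\tilde\theta=\theta-\theta^*$, and
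$$\mathcal D_{k+1}(\theta)=-Q^\theta(Z(k))+c(Z(k))+\gamma\underline Q^\theta(X(k+1)).$$

Given eligibility vectors $\zeta_k\in\mathbb R_+^{d_+}$ for $0\le k<N$, discard the components that vanish identically and set $w^i_k=\zeta^i_k/\sum_l\zeta^i_l$.

**Convex Q-learning.** For a pmf $\mu$ on $\mathsf Z$ and real tolerances $\tau_i$, solve
$$\max_\theta\ \langle\mu,Q^\theta\rangle\qquad\text{s.t.}\quad\sum_{k=0}^{N-1}w^i_k\mathcal D_{k+1}(\theta)\ge-\tau_i\quad\text{for each } i.\tag{1}$$

The algorithm of [11] is the case $\tau=0$.

A *design* is a rule for choosing $(\mu,\zeta,\tau)$. It is *cost-independent* if it is a function of $Z(0),\dots,Z(N)$ and an independent random seed, and the same function is used for every cost. It may be tailored to the transition law, and it need not be causal. Examples include the bins used in [11], one constraint per transition, non-negative functions of the basis, and traces built from these.

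Let $\mathcal E$ be the infimum of $\|Q^\theta-Q^*\|_\infty$ over the optimizers of (1), with $\mathcal E=\infty$ if there are none. Two elementary bounds express the conflict described in the Introduction:
$$2\mathcal E\ \ge\ \max_i\Big\{-\sum_kw^i_k\mathcal D_{k+1}(\theta^*)-\tau_i\Big\},\tag{2}$$
$$\mathcal E\ \ge\ \frac1{1-\gamma}\min_i\Big\{\sum_kw^i_kc(Z(k))+\tau_i\Big\}-\langle\mu,Q^*\rangle.\tag{3}$$
The first holds because an optimizer is feasible and $|\mathcal D_{k+1}(\theta)-\mathcal D_{k+1}(\theta^*)|\le2\|Q^\theta-Q^*\|_\infty$. The second holds because the first term on its right side, viewed as a constant function, is feasible.

### 2.2 A register model

Let $\gamma\in[1/2,1)$, $h=\lfloor1/(1-\gamma)\rfloor$ and $p=1/h$. Let $n$ be a multiple of $h$. Let $Y$ be uniform on the set $\mathsf Y$ of vectors in $\{-1,0,1\}^n$ with exactly $pn$ non-zero entries.

A state $x=(r,y)\in\{-1,1\}^n\times\mathsf Y$ consists of a register $r$ and a pattern $y$. The input $u\in\{-1,1\}$ chooses the sign with which the pattern is written into the register:
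$$\psi_j(x,u)=\begin{cases}uy_j,&y_j\ne0,\\ r_j,&y_j=0,\end{cases}\qquad X(k+1)=(\psi_{(k)},Y(k+1)),$$
where the $Y(k)$ are i.i.d. copies of $Y$. The training inputs are fair coin tosses. Then $\varpi$ is uniform on $\mathsf Z$, and $\psi$ is uniform on $\{-1,1\}^n$ under $\varpi$. The chain is started in steady state.

Put $\lambda=1-\gamma+\gamma p$. Since $p/2\le1-\gamma\le p$,
$$\lambda\ge p,\qquad\lambda/(1-\gamma)\le3,\qquad\gamma p/\lambda\le2/3.\tag{4}$$
The costs are indexed by $v\in\mathbb R^n$:
$$c_v=\lambda\big(\|v\|_1+v^\top\psi\big)\ge0 .$$

Write $\|\vartheta\|_Y=\mathsf E|\vartheta^\top Y|$, so that $\|\vartheta\|_Y\le\sqrt p\,\|\vartheta\|$. Direct calculation gives
$$\underline Q^\theta(r,y)=\theta_0+\sum_{j:y_j=0}\vartheta_jr_j-|\vartheta^\top y|,\tag{5}$$
$$\mathsf E[\mathcal D_{k+1}(\theta)\mid\mathcal F_k]=\lambda\|v\|_1+\lambda(v-\vartheta)^\top\psi_{(k)}-(1-\gamma)\theta_0-\gamma\|\vartheta\|_Y.\tag{6}$$
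Hence
$$Q^*=\frac{\lambda\|v\|_1}{1-\gamma}-\Delta_v+v^\top\psi,\qquad\Delta_v=\frac{\gamma\|v\|_Y}{1-\gamma}.\tag{7}$$
For $\|v\|\le2$, the steady-state standard deviation of $Q^*$ is at most $2$, and $0\le Q^*\le8\sqrt n$.

Consider a policy that depends only on $y$, with mean input $\phi(y)\in[-1,1]$, and put $b_\phi=\mathsf E[\phi(Y)Y]$. Its Q-function is (7) with $\Delta_v$ replaced by $-\gamma v^\top b_\phi/(1-\gamma)$. We call this number its *saving* over coin tossing. The optimal saving $\Delta_v$ is attained by $\phi^*(y)=-\operatorname{sign}(v^\top y)$.

### 2.3 Comparison with Q-learning

Standard Q-learning uses the $d$ signed eligibility components $(1,\psi_{(k)})$ and seeks a root of the projected Bellman equation. The empirical form of this equation is
$$f_N(\theta):=\frac1N\sum_{k=0}^{N-1}\mathcal D_{k+1}(\theta)\,(1,\psi_{(k)})=0 .$$

**Proposition 2.1.** *Consider the register model with $\|v\|\le2$. If $N$ exceeds a fixed polynomial in $n$, $1/\delta$ and $\log(1/\alpha)$, then with probability at least $1-\alpha$ the function $f_N$ has a root, and every root satisfies $\|Q^\theta-Q^*\|_\infty\le\delta$.*

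The proof is in the Appendix.

## 3 Lower Bounds

We use two standard Gaussian facts. The Poincaré inequality gives $\operatorname{Var}F(g)\le\mathsf E\|\nabla F(g)\|^2$ for Lipschitz $F$ and $g\sim N(0,I)$. Also, $m$ centered Gaussian variables with variances at most $\sigma^2$ have expected maximum modulus at most $\sigma\sqrt{2\log2m}$. Constants are not optimized.

### 3.1 Samples versus constraints

**Proposition 3.1.** *There are absolute constants $\eta,\eta_0>0$ with the following property. Consider the register model and any cost-independent design with $\tau=0$. If*
$$\max\{\log2N,\,h\}\cdot\log2d_+\le\eta\,nh,\tag{8}$$
*then for some cost $c_v$ with $\|v\|\le2$,*
$$\mathsf P\Big\{\mathcal E\ge\frac{\eta_0}{\sqrt{h\log2d_+}}\Big\}\ge\eta_0 .$$

The proof uses two lemmas, both proved in the Appendix. The first says that a spread-out average of the observed basis vectors is short, however the weights are chosen.

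**Lemma 3.2.** *In the register model, with probability at least $0.9$, every pmf $w$ on $\{0,\dots,N-1\}$ satisfies*
$$\Big\|\sum_kw_k\psi_{(k)}\Big\|\le8\sqrt{\log2N}+60\sqrt{nh}\,\|w\|.$$

The second says that a concentrated average is noisy, whichever samples it selects.

**Lemma 3.3.** *Let $y_0,\dots,y_{N-1}$ be unit vectors in $\mathbb R^n$, and let $w$ be a pmf with $\|w\|^2\ge2/n$. Let $\hat Y$ be a random unit vector with $\mathsf E[\hat Y\hat Y^\top]=I/n$. Define*
$$\Xi(g)=\sum_kw_k|g^\top y_k|-\mathsf E_{\hat Y}|g^\top\hat Y|.$$
*For $g\sim N(0,I)$ we have $\mathsf P\{\Xi(g)\ge\eta_1\|w\|\}\ge\eta_1$, where $\eta_1>0$ is absolute.*

**Proof of Prop. 3.1.** By (8), $\log2d_+\le\eta n$. In particular $n\ge\eta^{-1}\log2$, so $n$ is large when $\eta$ is small.

Draw $v\sim N(0,I/n)$ independently of the trajectory and the seed, and condition on these two. Then $\mu$ and the $w^i$ are fixed, and the law of $v$ is unchanged. Assume that the event in Lemma 3.2 holds.

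*Case 1: some $w=w^i$ has $\|w\|^2>2\eta/\log2d_+$.* Then $\|w\|^2\ge2/n$. The Bellman equation gives
$$\mathcal D_{k+1}(\theta^*)=\gamma\big(\underline Q^*(X(k+1))-\mathsf E[\underline Q^*(X(k+1))\mid\mathcal F_k]\big).$$
Define $\Xi$ using $y_k=\sqrt{h/n}\,Y(k+1)$ and $\hat Y=\sqrt{h/n}\,Y$. By (5),
$$-\sum_kw_k\mathcal D_{k+1}(\theta^*)=\gamma h^{-1/2}\,\Xi(\sqrt n\,v)+(\text{a linear function of }v).$$
The function $\Xi$ is even. By Lemma 3.3 and symmetry, with probability at least $\eta_1/2$ we have both $\Xi\ge\eta_1\|w\|$ and a non-negative linear term. On this event (2) gives
$$\mathcal E\ge\frac{\eta_1}4\sqrt{\frac{2\eta}{h\log2d_+}} .$$

*Case 2: every $w^i$ has $\|w^i\|^2\le2\eta/\log2d_+$.* Put $a_i=\sum_kw^i_k\psi_{(k)}$. By (3), (4) and (7),
$$\mathcal E\ge\Delta_v-3\max_i|v^\top a_i|-v^\top\mu(\psi).$$
We bound the three terms in turn.

The variable $\|v\|_Y$ has mean $\sqrt{2/(\pi h)}$ and variance at most $1/(nh)$. For large $n$, Chebyshev's inequality gives $\Delta_v\ge h\|v\|_Y/2\ge\sqrt h/4$ with probability at least $0.9$.

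Lemma 3.2 and (8) give
$$\mathsf E\max_i|v^\top a_i|\le\max_i\|a_i\|\sqrt{\frac{2\log2d_+}{n}}\le132\sqrt{\eta h}.$$
For small $\eta$, Markov's inequality gives $3\max_i|v^\top a_i|\le\sqrt h/8$ with probability at least $0.9$.

Finally, $v^\top\mu(\psi)\le0$ with probability at least $1/2$. Thus $\mathcal E\ge\sqrt h/8$ with probability at least $0.3$.

*Conclusion.* Removing the conditioning, an error of the required order occurs with probability at least $\eta_2=0.9\min\{0.3,\eta_1/2\}$. This number does not depend on $\eta$. For small $\eta$ we also have $\mathsf P\{\|v\|>2\}\le2/(9n)\le\eta_2/2$. Hence some fixed $v$ with $\|v\|\le2$ has error probability at least $\eta_2/2$. ∎

### 3.2 Tolerances

A natural response to Case 1 is to loosen the noisy constraints. The next result shows that this does not restore polynomial size.

Keep any $\gamma\in[1/2,1)$, but take $p=1$ in the register model. Then $\lambda=1$, formulas (5)–(7) remain valid, and the vectors $\psi_{(k)}=U(k)Y(k)$ are i.i.d. Adjoin to the state an independent i.i.d. sequence $\chi(k)$, uniform on $\{-1,1\}^n$. Use the basis $(1,\psi,\chi)$, so that $d=2n+1$. Besides $c_v$, allow the costs $c'_v=\|v\|_1+v^\top\chi$. For these,
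$$Q^*=\frac{\|v\|_1}{1-\gamma}+v^\top\chi,\qquad\mathcal D_{k+1}(\theta^*)=\gamma v^\top\chi(k+1).$$

**Proposition 3.4.** *There are absolute constants $\eta',\eta_0'>0$ such that, if $\log2N\cdot\log2d_+\le\eta' n$, the following holds in this model. For every cost-independent design, with arbitrary tolerances, there is a cost $c_v$ or $c'_v$ with $\|v\|\le2$ for which $\mathsf P\{\mathcal E\ge1/80\}\ge\eta_0'$.*

**Proof.** We use two published results. Here $C$ denotes absolute constants.

- *Matrix deviation* [9]. If $A$ is an $n\times N$ matrix of independent fair signs, then $\mathsf E\sup_{\|b\|_1\le2}\big|\|Ab\|-\sqrt n\|b\|\big|\le C\sqrt{\log2N}$.
- *Sudakov–Fernique with means* [17, 2]. If Gaussian vectors $G,G'$ have the same mean and $\operatorname{Var}(G_i-G_j)\le\operatorname{Var}(G'_i-G'_j)$ for all $i,j$, then $\mathsf E\max_iG_i\le\mathsf E\max_iG'_i$.

Put $a_i=\sum_kw^i_k\psi_{(k)}$ and $a'_i=\sum_kw^i_k\chi(k+1)$. Apply the first result to both data matrices, with $b=w^i-w^j$. With probability at least $0.9$,
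$$\|a_i-a_j\|^2\le2\|a'_i-a'_j\|^2+C\log2N\quad\text{for all }i,j.\tag{9}$$

Condition on a trajectory and seed for which (9) holds, and draw $v\sim N(0,I/n)$. Define
$$S=\max_i\{-\tfrac13v^\top a_i-\tau_i\},\qquad S'=\max_i\{-\gamma v^\top a'_i-\tau_i\}.$$
Add independent $N(0,Cn^{-1}\log2N)$ variables to the terms in $S'$. Since $2/9\le\gamma^2$, inequality (9) verifies the hypothesis of the comparison. Therefore
$$\mathsf ES\le\mathsf ES'+C\sqrt{\eta'} .$$

For the cost $c'_v$, (2) gives $2\mathcal E\ge S'$. For the cost $c_{v/3}$, (3) gives
$$(1-\gamma)\mathcal E\ge F:=\tfrac\gamma3\|v\|_Y-\tfrac{1-\gamma}3v^\top\mu(\psi)-S .$$
For small $\eta'$,
$$\mathsf EF+\mathsf ES'\ge\tfrac16\sqrt{2/\pi}-C\sqrt{\eta'}\ge\tfrac1{10}.$$

So one of $F,S'$ has mean at least $1/20$. Both are 1-Lipschitz functions of $\sqrt n\,v$, and hence have variance at most one. By Cantelli's inequality, one of them is at least $1/40$ with probability at least $1/1601$.

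Averaging over the data, one of the two cost families gives $\mathcal E\ge1/80$ with probability at least $0.9/3202$. Discard the event $\|v\|>2$ as in Prop. 3.1, and fix $v$. ∎

### 3.3 Policy performance

Weak constraints also affect the policy. We show this for the steady-state program of [11], whose constraints are $\mathsf E[\zeta^i_k\mathcal D_{k+1}(\theta)]\ge0$ with $\zeta_k$ being $\mathcal F_k$-measurable. The bound $M$ below plays the role of $N$, since a bin of probability $1/M$ is visited once in $M$ steps on average.

**Proposition 3.5.** *In the register model, suppose that $\mu$ and $\zeta_k$ do not depend on $v$, that $0\le\zeta_k^i\le M$, and that $\mathsf E\zeta^i_k=1$. Every optimizer of the steady-state program has a greedy policy, possibly randomized at ties, whose saving is at most a function $R(v)$. For $v\sim N(0,I/n)$,*
$$\mathsf ER(v)\le6\sqrt{\frac{\log M\,\log2d_+}n},\qquad\text{whereas}\quad\mathsf E\Delta_v\ge\frac{\sqrt h}3 .$$

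**Proof.** Let $a_i=\mathsf E[\zeta^i_k\psi_{(k)}]$. Jensen's inequality gives
$$e^{\|a_i\|^2}\le\mathsf E[\zeta^i_ke^{a_i^\top\psi_{(k)}}]\le Me^{\|a_i\|^2/2},$$
so $\|a_i\|^2\le2\log M$. Eliminating $\theta_0$ by (6), an optimal $\vartheta$ maximizes
$$(1-\gamma)\vartheta^\top\mu(\psi)+\lambda\min_i(v-\vartheta)^\top a_i-\gamma\|\vartheta\|_Y .$$
The subgradients of $\|\cdot\|_Y$ at $\vartheta$ are the vectors $-b_\phi$ with $\phi$ greedy. Hence $-\gamma b_\phi=(1-\gamma)\mu(\psi)-\lambda a$ for some greedy $\phi$ and some $a\in\operatorname{conv}\{a_i\}$. The saving of $\phi$ is at most
$$R(v)=v^\top\mu(\psi)+3\max_i|v^\top a_i|,$$
and the Gaussian maximum bound gives the first claim. The second follows from $\mathsf E\Delta_v\ge\frac h2\sqrt{2/(\pi h)}$. ∎

## 4 Algorithms

We return to a general model. Define
$$\Lambda(\xi)=\log\varpi(e^{\xi^\top\psi}),\qquad\varpi_\xi=e^{\xi^\top\psi-\Lambda(\xi)}\varpi,$$
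$$\psi^*_{(k)}=\psi\big(X(k),\phi^*(X(k))\big),\qquad\Upsilon(z)=\mathsf E[\psi_{(k)}-\gamma\psi^*_{(k+1)}\mid Z(k)=z].$$
The assumptions are as follows.

**(A1)** $Q^*=Q^{\theta^*}$ for some $\theta^*$.

**(A2)** $\varpi(\psi)=0$, $\|\psi(z)\|\le\sqrt n$ for all $z$, and $\Lambda(\xi)\le\|\xi\|^2/2$ for all $\xi$.

**(A3)** There are $t,\varrho>0$ such that, for each unit vector $\omega$, some $\xi$ with $\|\xi\|\le t$ satisfies $\varpi_\xi(\omega^\top\Upsilon)\ge\varrho$.

Assumption (A2) can always be arranged by centering and scaling. The quality of the basis is then measured by the excitation constant
$$\kappa=\min_{\|\omega\|=1}\varpi\big([\omega^\top\psi]_+\big).$$
This is a quantitative form of the half-space condition in [11]. If $\psi$ is uniform on the cube, then (A2) holds, and $\kappa\ge1/4$ by Khintchine's inequality.

Assumption (A3) involves the unknown optimal policy, but it follows from exploration and stationarity.

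**Lemma 4.1.** *Suppose (A2) holds, $\kappa>0$, and training selects every input with probability at least $\varepsilon$ in every state. Then (A3) holds with*
$$t=\frac{2+\log(1/\varepsilon)}{\kappa(1-\gamma)},\qquad\varrho=\frac1t .$$

**Proof.** Put $f=t\omega^\top\psi$ and $\nu=\varpi_{t\omega}$. Let $\nu'$ be the law of $(X(1),\phi^*(X(1)))$ when $Z(0)\sim\nu$, and let $D$ denote relative entropy. Data processing and invariance of $\varpi$ give
$$D(\nu'\|\varpi)\le D(\nu\|\varpi)+\log(1/\varepsilon).$$
Since $D(\nu\|\varpi)=\nu(f)-\Lambda(t\omega)$, the variational formula for entropy yields
$$\nu'(f)\le\Lambda(t\omega)+D(\nu'\|\varpi)\le\nu(f)+\log(1/\varepsilon).$$
Using $e^f\ge e^{[f]_+}-1$ and Jensen's inequality,
$$\nu(f)\ge\Lambda(t\omega)\ge\log(e^{t\kappa}-1)\ge t\kappa-1 .$$
Therefore $t\,\nu(\omega^\top\Upsilon)=\nu(f)-\gamma\nu'(f)\ge(1-\gamma)(t\kappa-1)-\log(1/\varepsilon)\ge1$. ∎

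### 4.1 Kernel eligibility vectors

Suppose $t^2\le n$, and choose a parameter $L\in[t^2,n]$. Put $s=\sqrt{L/n}$ and $M=8\sqrt n\,e^{4L}/\varrho$. For $g\in\mathbb R^n$ define
$$\ell_g(z)=\frac{\exp(-\frac12\|g-s\psi(z)\|^2)}{\varpi\big(\exp(-\frac12\|g-s\psi\|^2)\big)},\qquad\hat\ell_g=\min\{\ell_g,M\}+\varpi([\ell_g-M]_+).$$
Thus $\varpi(\hat\ell_g)=1$ and $0\le\hat\ell_g\le M+1$.

**Kernel CvxQ.** Independently of the trajectory, draw i.i.d. centers $G_1,\dots,G_{d_+}$ distributed as $G=s\psi(Z)+W$, where $Z\sim\varpi$ and $W\sim N(0,I)$ are independent. Solve (1) with $\zeta^i_k=\hat\ell_{G_i}(Z(k))$, $\mu=\varpi$ and $\tau=0$.

The objective is simply $\theta_0$. The design uses the steady-state law of $\psi$ and a few scalar parameters. It makes no other use of the model or the cost.

Below, "poly" denotes a quantity bounded by a fixed polynomial in $n$, $T$, $\|Q^*\|_\infty$, $1/(1-\gamma)$, $1/\varrho$, $1/\delta$ and $\log(1/\alpha)$.

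**Proposition 4.2.** *Assume (A1)–(A3) and $t^2\le L\le n$. For $\delta,\alpha\in(0,1)$ there are*
$$d_+\le\mathrm{poly}\cdot e^{3nt^2/L},\qquad N_0\le\mathrm{poly}\cdot e^{8L}$$
*such that the following holds for each $N\ge N_0$ and each initial condition. With probability at least $1-\alpha$, kernel CvxQ has an optimizer, and every optimizer satisfies $\|Q^\theta-Q^*\|_\infty\le\delta$.*

The choice $L=t\sqrt n$ gives $\max\{N_0,d_+\}\le\mathrm{poly}\cdot e^{8t\sqrt n}$. By Lemma 4.1, the exponent is $O(\sqrt d)$ for fixed $\gamma,\varepsilon,\kappa$.

The proof is in the Appendix. It starts from the following inequality, obtained by replacing the minimizing input in $\underline Q^\theta$ by $\phi^*$:
$$\mathcal D_{k+1}(\theta)\le\mathcal D_{k+1}(\theta^*)-(1-\gamma)\tilde\theta_0-\tilde\vartheta^\top(\psi_{(k)}-\gamma\psi^*_{(k+1)}).\tag{10}$$
In view of (10), it suffices that the vectors $\varpi(\hat\ell_{G_i}\Upsilon)$ surround the origin and that the averages are accurate. A narrower kernel needs fewer centers for the first property and more samples for the second.

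### 4.2 Deterministic systems

Without noise, no averaging is needed.

**Proposition 4.3.** *Assume (A1)–(A3), and suppose $X(k+1)$ is a function of $Z(k)$. Use $\mu=\varpi$ and the constraints $\mathcal D_{k+1}(\theta)\ge0$ for $0\le k<N$. There is $N_0\le\mathrm{poly}\cdot e^{4t^2}$ such that, for $N\ge N_0$, the vector $\theta^*$ is the unique optimizer with probability at least $1-\alpha$.*

Under the conditions of Lemma 4.1 with fixed $\gamma,\varepsilon,\kappa$, the factor $e^{4t^2}$ is constant. The proof, in the Appendix, is a constraint sampling argument in the spirit of [4].

## 5 Application to the Register Model

The register model satisfies (A1) and (A2). Two copies driven by the same patterns and inputs agree once every coordinate has been overwritten. Thus $\|P^k(z,\cdot)-\varpi\|_1\le2\min\{1,n(1-p)^{k-1}\}$, and $T=O(h\log2n)$.

For the sharp dependence on $\gamma$ we improve on Lemma 4.1.

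**Lemma 5.1.** *For every $v$, the register model satisfies (A3) with $t=2\sqrt h$ and $\varrho=1/(6h)$.*

**Proof.** We have $\Upsilon=\lambda\psi-\gamma b$, where $b=b_{\phi^*}$ satisfies $|b_j|\le p$ and $\|b\|\le\sqrt p$. Given $\omega$, put $m=\gamma b/\lambda+\omega/6$. By (4), $|m_j|\le5/6$ and $\|m\|\le\frac76\sqrt h$.

Take $\xi_j=\operatorname{artanh}m_j$. Then $\varpi_\xi(\psi)=m$ and $\|\xi\|\le\frac32\|m\|\le2\sqrt h$. Finally, $\varpi_\xi(\omega^\top\Upsilon)=\lambda/6\ge\varrho$. ∎

**Proposition 5.2.** *Consider the register model with $n/h$ larger than an absolute constant. Call $(N,d_+)$ sufficient if some cost-independent design with $\tau=0$ has $\mathsf P\{\mathcal E\le1/d\}>1-\eta_0$ for every cost $c_v$ with $\|v\|\le2$. Then:*

*(i) Every sufficient pair satisfies $\max\{\log2N,h\}\log2d_+>\eta nh$.*

*(ii) For each $L\in[4h,n]$ there is a sufficient pair with $N\le n^{O(1)}e^{8L}$ and $d_+\le n^{O(1)}e^{12nh/L}$.*

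*(iii) The minimum of $\max\{N,d_+\}$ over sufficient pairs is*
$$\exp\Big(\Theta\Big(\sqrt{\tfrac d{1-\gamma}}\Big)\Big).$$

**Proof.** Under (8), the error in Prop. 3.1 is at least $\eta_0/\sqrt{\eta nh}$. This exceeds $1/d$ when $n/h$ is large, which proves (i). Part (ii) follows from Prop. 4.2 and Lemma 5.1, whose parameters are uniform over $\|v\|\le2$.

For (iii), we may assume $h\le\eta n$. If both $\log2N$ and $\log2d_+$ are at most $\sqrt{\eta nh}$, then (8) holds, so the pair is not sufficient. The upper bound is (ii) with $L=2\sqrt{nh}$. ∎

For the model of Section 3.2, Lemma 4.1 applies with $\varepsilon=1/2$ and $\kappa\ge1/4$. Thus Prop. 3.4 is sharp in the same sense for fixed $\gamma$.

## 6 Conclusions

With cost-independent eligibility vectors, passing from a deterministic to a stochastic environment raises the worst-case size of CvxQ from polynomial to $\exp(\Theta(\sqrt d))$. This holds under the assumptions of Section 4, with $\gamma\ge1/2$, $\varepsilon$ and $\kappa$ fixed at values that admit our example, and the remaining parameters polynomial in $d$. The increase occurs on a model that the projected Bellman equation solves with polynomially many samples.

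The lower bounds do not cover constraints generated from observed costs or from earlier parameter estimates. They also do not cover formulations with auxiliary variables or matrix inequalities. These are the natural candidates for a convex method of polynomial size. We have not determined whether the factor $1/(1-\gamma)$ persists when tolerances are allowed, or whether the finite-sample bounds hold at constant accuracy in $L_2(\varpi)$.

## Appendix A: Technical Proofs

**Proof of Lemma 3.2.** Let $\beta=(1-p)^h\le1/e$. Put $W_k=\psi_{(k)}$ for $k<h$, and $W_k=\psi_{(k)}-\beta\psi_{(k-h)}$ for $k\ge h$. Extending $w$ by zero,
$$\sum_kw_k\psi_{(k)}=\sum_k\hat w_kW_k,\qquad\hat w_k=\sum_{l\ge0}\beta^lw_{k+lh}.$$
Here $\hat w\ge0$, $\|\hat w\|_1\le2$ and $\|\hat w\|\le2\|w\|$.

*Step 1: the $W_k$ are sub-Gaussian.* Fix $k\ge h$. Let $I_j$ indicate that coordinate $j$ is not overwritten at times $k-h+1,\dots,k$. Then $\mathsf EI_j=\beta$ and
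$$W_{k,j}=(I_j-\beta)\psi_{(k-h),j}+(1-I_j)\epsilon_j .$$
The $\epsilon_j$ are independent fair signs, and $I$, $\epsilon$ and $\mathcal F_{k-h}$ are mutually independent.

The indicators of a uniform subset of fixed size are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint groups of variables [7]. Hence the $I_j$ are negatively associated. In particular, $\mathsf E\prod_jf_j(I_j)\le\prod_j\mathsf Ef_j(I_j)$ for non-negative $f_j$ that are all increasing or all decreasing.

For $a\in\mathbb R^n$, separate the positive and negative $a_j$ by Cauchy–Schwarz and apply Hoeffding's lemma. This gives $\mathsf E\exp(\sum_ja_j(I_j-\beta))\le e^{\|a\|^2/4}$. Integrating first over the signs contributes a factor at most $e^{\|\xi\|^2/2}$, so
$$\mathsf E[e^{\xi^\top W_k}\mid\mathcal F_{k-h}]\le e^{\|\xi\|^2}.$$
For $k<h$ the same bound holds with $\mathcal F_{k-h}$ trivial.

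*Step 2: large values are rare.* Let $K=2\sqrt{\log2N}$, and let $\omega$ be a unit vector. By Step 1,
$$\mathsf P\{\omega^\top W_k\ge K+r\mid\mathcal F_{k-h}\}\le\frac{e^{-r^2/4}}{2N},\qquad r\ge0.$$
Integrating this tail,
$$\mathsf E\big[\exp(\tfrac18[\omega^\top W_k-K]_+^2)\mid\mathcal F_{k-h}\big]\le1+\frac1{2N}.$$

Put $V_\omega=\sum_{k<N}[\omega^\top W_k-K]_+^2$. Iterate the last bound within each residue class modulo $h$, and apply Hölder's inequality across the $h$ classes. This gives $\mathsf E\exp(V_\omega/8h)\le e$.

Let $\mathcal N$ be a $\frac12$-net of the unit sphere with at most $5^n$ points. By Jensen's inequality,
$$\mathsf E\max_{\omega\in\mathcal N}V_\omega\le8h(1+n\log5)\le21nh .$$
So the maximum is at most $225nh$ with probability at least $0.9$. On this event, for every $w$,
$$\Big\|\sum_k\hat w_kW_k\Big\|\le2\max_{\omega\in\mathcal N}\sum_k\hat w_k\,\omega^\top W_k\le2\big(K\|\hat w\|_1+15\sqrt{nh}\,\|\hat w\|\big).$$
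The stated bound follows. ∎

**Proof of Lemma 3.3.** Put $\Sigma=\sum_kw_ky_ky_k^\top$, $B=\Sigma-I/n$ and $\sigma=\|B\|_F$. Then $\operatorname{tr}B=0$. With $\rho_{kl}=y_k^\top y_l$,
$$\sigma^2=\sum_{k,l}w_kw_l\rho_{kl}^2-\frac1n\ \ge\ \|w\|^2-\frac1n\ \ge\ \max\Big\{\frac{\|w\|^2}2,\frac1n\Big\}.$$

Rotational invariance gives $\mathsf E\Xi=0$. By the Poincaré inequality,
$$\operatorname{Var}\Big(\sum_kw_k|g^\top y_k|\Big)\le\sum_{k,l}w_kw_l\,\rho_{kl}\tfrac2\pi\arcsin\rho_{kl}\le\|\Sigma\|_F^2\le2\sigma^2 .$$
The same calculation bounds the variance of $\mathsf E_{\hat Y}|g^\top\hat Y|$ by $1/n\le\sigma^2$. Thus $\|\Xi\|_{L_2}\le3\sigma$.

Let $q=g^\top Bg$. Gaussian hypercontractivity for quadratics gives $\|q\|_{L_4}\le3\|q\|_{L_2}=3\sqrt2\,\sigma$. For a unit vector $y$,
$$\mathsf E[|g^\top y|\,q]=\sqrt{2/\pi}\,(y^\top By+\operatorname{tr}B).$$
Combining this identity with Hölder's inequality,
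$$\sqrt{2/\pi}\,\sigma^2=\mathsf E[\Xi q]\le\|\Xi\|_{L_1}^{1/2}\|\Xi\|_{L_2}^{1/2}\|q\|_{L_4}.$$
Hence $\|\Xi\|_{L_1}\ge\sigma/(27\pi)$. Since $\Xi$ has mean zero, $\mathsf E[\Xi]_+\ge\sigma/170$. The Paley–Zygmund inequality now gives $\mathsf P\{\Xi\ge\sigma/340\}\ge1020^{-2}$. The lemma follows from $\sigma\ge\|w\|/\sqrt2$. ∎

The remaining proofs use a standard concentration bound, proved as in [6].

**Lemma A.1.** *For $F:\mathsf Z\times\mathsf X\to[-1,1]$, $r>0$ and any initial condition,*
$$\mathsf P\Big\{\Big|\frac1N\sum_{k<N}F(Z(k),X(k+1))-\mathsf E_\varpi F\Big|>r+\frac{2T}N\Big\}\le2\exp\Big(-\frac{Nr^2}{8(1+T)^2}\Big).$$

**Proof.** Let $\bar F(z)=\mathsf E[F(z,X(1))\mid Z(0)=z]$ and $\hat F=\sum_{k\ge0}(P^k\bar F-\varpi(\bar F))$. Then $|\hat F|\le T$. The $k$th centered summand equals
$$\big[F(Z(k),X(k+1))-\bar F(Z(k))+\hat F(Z(k+1))-P\hat F(Z(k))\big]+\hat F(Z(k))-\hat F(Z(k+1)).$$
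The bracket is a martingale difference bounded by $2(1+T)$, and the remainder telescopes. Apply Azuma's inequality. ∎

**Proof of Prop. 2.1.** By (6), the steady-state mean of $f_N$ is
$$\bar f(\theta)=\Big(-(1-\gamma)\tilde\theta_0-\gamma(\|\vartheta\|_Y-\|v\|_Y),\ -\lambda\tilde\vartheta\Big).$$
This triangular map is a homeomorphism of $\mathbb R^d$. Solving first for $\tilde\vartheta$ and then for $\tilde\theta_0$ gives $\|\tilde\theta\|\le5h^{3/2}\|\bar f(\theta)\|$.

The function $f_N(\theta)-f_N(0)$ is positively homogeneous and $2d$-Lipschitz, as is its mean. Apply Lemma A.1 to $f_N(0)$, and to $f_N(\theta)-f_N(0)$ on an $r/(8d)$-net of the unit sphere. Recall from Section 5 that $T=O(h\log2n)$. For $N$ exceeding a polynomial in $n$, $1/r$ and $\log(1/\alpha)$, with probability at least $1-\alpha$,
$$\|f_N(\theta)-\bar f(\theta)\|\le r(1+\|\theta\|)\quad\text{for all }\theta.$$

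The roots of $f_N$ are the fixed points of the continuous map $\Gamma=\bar f^{-1}\circ(\bar f-f_N)$. An inverse polynomial choice of $r$ gives
$$\|\Gamma(\theta)-\theta^*\|\le5h^{3/2}r(1+\|\theta\|)\le\tfrac12\big(\delta/\sqrt d+\|\tilde\theta\|\big).$$
So $\Gamma$ maps the ball $\|\tilde\theta\|\le\delta/\sqrt d$ into itself and has no fixed point outside it. Brouwer's theorem and the bound $\|Q^\theta-Q^*\|_\infty\le\sqrt d\,\|\tilde\theta\|$ complete the proof. ∎

**Proof of Prop. 4.2.** Write $b(g)=\varpi(\hat\ell_g\Upsilon)$. Both $\|\Upsilon\|$ and $\|b(g)\|$ are at most $2\sqrt n$. Also $\Lambda\ge0$, since $\psi$ is centered.

*Step 1: one center and one direction.* Fix a unit vector $\omega$, and take $\xi$ from (A3). Let $\tilde{\mathsf P}$ be the law of $(Z,W)$ reweighted by a density proportional to $\exp(\xi^\top G/s)$. Under $\tilde{\mathsf P}$, the variables $Z\sim\varpi_\xi$ and $W\sim N(\xi/s,I)$ are independent.

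The density is a function of $G$. So the conditional law of $Z$ given $G$ is $\ell_G\varpi$ under both laws, and
$$\tilde{\mathsf E}[\omega^\top\varpi(\ell_G\Upsilon)]=\varpi_\xi(\omega^\top\Upsilon)\ge\varrho.\tag{11}$$

To control the truncation, write $\ell_g$ as $\exp(sg^\top\psi-\frac12s^2\|\psi\|^2)$ divided by its mean under $\varpi$. By Jensen's inequality and (A2), this mean is at least $e^{-L/2}$. Integrating over $W$ gives
$$\tilde{\mathsf E}\,\ell_G(Z)\le e^{3L/2}\varpi_\xi(e^{\xi^\top\psi})\le e^{3L/2+2t^2}\le e^{4L}.$$
Next, $\varpi(|\hat\ell_g-\ell_g|)\le2\varpi([\ell_g-M]_+)\le2\varpi(\ell_g^2)/M$. Since $\tilde{\mathsf E}\,\varpi(\ell_G^2)=\tilde{\mathsf E}\,\ell_G(Z)$,
$$\tilde{\mathsf E}\|b(G)-\varpi(\ell_G\Upsilon)\|\le\frac{4\sqrt n}M\,e^{4L}=\frac\varrho2 .$$

Together with (11), this gives $\tilde{\mathsf E}[\omega^\top b(G)]\ge\varrho/2$. Hence $\tilde{\mathsf P}\{\omega^\top b(G)\ge\varrho/4\}\ge\varrho/(8\sqrt n)$. Moreover,
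$$\mathsf E\big[(d\tilde{\mathsf P}/d\mathsf P)^2\big]=e^{\Lambda(2\xi)-2\Lambda(\xi)+\|\xi\|^2/s^2}\le e^{3nt^2/L}.$$
By Cauchy–Schwarz,
$$\mathsf P\{\omega^\top b(G)\ge\varrho/4\}\ge q:=\frac{\varrho^2}{64n}e^{-3nt^2/L}.$$

*Step 2: all directions.* Let $\mathcal N$ be a $\varrho/(16\sqrt n)$-net of the unit sphere with $|\mathcal N|\le(1+32\sqrt n/\varrho)^n$. Take
$$d_+=\lceil q^{-1}\log(2|\mathcal N|/\alpha)\rceil .$$
With probability at least $1-\alpha/2$, each $\omega\in\mathcal N$ has an index $i$ with $\omega^\top b(G_i)\ge\varrho/4$. On this event,
$$\max_i\omega^\top b(G_i)\ge\varrho/8\quad\text{for every unit vector }\omega.\tag{12}$$

*Step 3: sampling error.* Condition on the centers, and fix $\delta'>0$. Write
$$\bar\zeta^i=\frac1N\sum_k\zeta^i_k,\qquad\hat b_i=\frac1N\sum_k\zeta^i_k(\psi_{(k)}-\gamma\psi^*_{(k+1)}).$$
We require that, for every $i$,
$$|\bar\zeta^i-1|\le\tfrac12,\qquad\|\hat b_i-b(G_i)\|\le\tfrac{\varrho}{16},\qquad\Big|\frac1N\sum_k\zeta^i_k\mathcal D_{k+1}(\theta^*)\Big|\le\delta'.\tag{13}$$

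These conditions concern the deviations of $(n+2)d_+$ scalar averages from their steady-state means. The summands are bounded by $2(M+1)\max\{\sqrt n,\|Q^*\|_\infty\}$. Also $\log d_+\le\mathrm{poly}$, because $L\ge t^2$. By Lemma A.1, (13) holds with probability at least $1-\alpha/2$ once $N\ge\mathrm{poly}\cdot(1+1/\delta')^2e^{8L}$.

*Step 4: the optimizers.* Assume (12) and (13). Lowering $\theta_0^*$ by $2\delta'/(1-\gamma)$ raises every temporal difference by $2\delta'$, and so gives a feasible point. Since the objective is $\theta_0$, we may restrict to feasible $\theta$ with $\tilde\theta_0\ge-2\delta'/(1-\gamma)$.

For such a $\theta$, choose $i$ with $\tilde\vartheta^\top\hat b_i\ge\varrho\|\tilde\vartheta\|/16$. Feasibility and (10) give
$$(1-\gamma)\tilde\theta_0\bar\zeta^i+\frac\varrho{16}\|\tilde\vartheta\|\le\delta'.$$
Therefore $|\tilde\theta_0|\le2\delta'/(1-\gamma)$ and $\|\tilde\vartheta\|\le64\delta'/\varrho$. The restricted feasible set is non-empty and compact, so an optimizer exists. Every optimizer satisfies
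$$\|Q^\theta-Q^*\|_\infty\le\delta'\Big(\frac2{1-\gamma}+\frac{64\sqrt n}\varrho\Big).$$
Choose $\delta'$ so that the right side equals $\delta$. ∎

**Proof of Prop. 4.3.** Here $\mathcal D_{k+1}(\theta^*)=0$, so $\theta^*$ is feasible. By (10), every feasible $\theta$ satisfies
$$(1-\gamma)\tilde\theta_0+\tilde\vartheta^\top\Upsilon(Z(k))\le0,\qquad0\le k<N.\tag{14}$$

For a unit vector $\omega$, let $A_\omega=\{z:\omega^\top\Upsilon(z)\ge\varrho/2\}$. Assumption (A3) gives $\varpi_\xi(A_\omega)\ge\varrho/(4\sqrt n)$. By Cauchy–Schwarz and (A2),
$$\varpi(A_\omega)\ge\frac{\varrho^2}{16n}e^{-2t^2}.$$

Let $\mathcal N$ be the net from Step 2 above. By Lemma A.1, with probability at least $1-\alpha$ every $A_\omega$ with $\omega\in\mathcal N$ is visited within $\mathrm{poly}\cdot e^{4t^2}$ steps. Then $\max_k\omega^\top\Upsilon(Z(k))\ge3\varrho/8$ for every unit vector $\omega$. By (14), the only feasible point with $\tilde\theta_0\ge0$ is $\theta^*$. ∎
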